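# A two-step criterion for global optimality on discrete rectangles and its use in classes closed under addition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cambini and Riccardi gave a local regularity condition under which a local minimum of a discrete convex function is optimal over two opposite integer cones. Their condition is first extended from $n$ independent directions to any finite set of moves; it involves only points within two moves of a given one. On a discrete rectangle, and for any symmetric set of unitary moves containing the coordinate ones, the extended condition is then proved to be necessary and sufficient for all local minima of all linear perturbations to be global. A version for arbitrary domains needs a further coercivity and uniqueness assumption, which cannot be dropped on $\mathbb Z^n$ even for convex quadratic functions. Finally, on rectangles, the maximal convex cones of such functions containing the linear functions and the squared Euclidean norm are shown to be polyhedral.

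**Keywords** Discrete convexity, local and global optimality, parametric programming.
**AMS - 2020 Math. Subj. Class.** 90C10, 90C31, 52A41.
**JEL Class. Syst.** C61, C63.

## 1 Introduction

Integer models are often solved by local search, so it matters whether a point with no better neighbour is optimal. With two or more integer variables, convexity of the objective function does not guarantee this.

Cambini and Riccardi [6] approached the question through a condition (R1) on the increments along $n$ independent directions. Their main result for several variables makes a local minimum optimal over the two opposite cones generated by those directions. Other conditions give optimality over the whole domain (see [3, 7, 12, 14]), but they are only sufficient.

This paper has two goals. The first is to replace the result of [6] with a characterization of optimality over the whole domain. We introduce a condition (R2), meaningful for any finite set of moves. On a discrete rectangle, with the neighbourhoods of [6] or any other reversible set of moves containing the coordinate ones, (R2) holds if and only if every local minimum of every linear perturbation is global (Corollary 3.1). No convexity is assumed. This follows from our main result, Theorem 3.2, which applies to any subset of $\mathbb Z^n$ provided that one linear function, or one linear perturbation, is coercive and has a single local minimum.

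The second goal concerns closure under addition, a requirement that motivated [6]. In the same rectangular setting we describe all convex cones of functions with this optimality property that contain the linear functions and the squared Euclidean norm. We close by extending the single variable algorithm of [6] to $n$ variables.

## 2 Regularity conditions for discrete functions

In this section we recall the known conditions and state the new one.

Throughout, $X\subseteq\mathbb Z^n$ is nonempty, $f:X\to\mathbb R$, $\|\cdot\|$ is the infinity norm, and $U=\{v\in\mathbb Z^n:\|v\|=1\}$ is the set of *unitary* vectors. A *move set* is a finite set $V\subset\mathbb Z^n\setminus\{0\}$. We write
$$V(x)=\{v\in V: x+v\in X\},\qquad \Delta_vf(x)=f(x+v)-f(x).$$
The points $x+v$ with $v\in V(x)$ are the *neighbours* of $x$. A point $x\in X$ is a *local minimum* (with respect to $V$) if $\Delta_vf(x)\ge0$ for all $v\in V(x)$, and a *strict* one if all these inequalities are strict. The set of nonnegative integer combinations of $V$ is denoted by $\mathbb NV$, and
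$$[x,y]_V=(x+\mathbb NV)\cap(y-\mathbb NV).$$

### 2.1 A brief overview

Let $ret(x,y)$ be the set of integer points lying componentwise between $x$ and $y$. Such a set is a *discrete rectangle*. The set $X$ is a *discrete reticulum* if $ret(x,y)\subseteq X$ for all $x,y\in X$.

**Definition 2.1** ([6]) A function $f$ on a discrete reticulum is *discrete convex* if
$$f(x+2v)-f(x)\ge2\Delta_vf(x)\qquad(v\in U).\tag{2.1}$$
Given a set $W$ of $n$ linearly independent unitary vectors, $f$ satisfies (R1) if
$$f(x+u+v)-f(x)\ge\Delta_uf(x)+\Delta_vf(x)\qquad(u,v\in W,\ u\ne v).\tag{2.2}$$
Each inequality is required whenever the points involved belong to $X$.

**Proposition 2.1** ([6, Theorem 3.3]) *Let $f$ be discrete convex and satisfy (R1), let $x$ be a local minimum with respect to $U$, and let $V=W$ or $V=-W$. Then $f(x)\le f(y)$ for all $y\in x+\mathbb NV$ with $[x,y]_V\subseteq X$.*

The statement in [6] refers to all feasible points of $x\pm cone\{W\}$. Its proof reaches $y$ by steps of $V$ inside $X$, and so gives the version above. The two versions agree when $X=\mathbb Z^n$ and $|\det W|=1$. Example 3.3 will show that the wider one is false in general.

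**Remark 2.1** These assumptions cannot give optimality over all of $\mathbb Z^n$ when $n\ge 2$. Take an integer $z\notin\pm cone\{W\}$ that is not a multiple of a unitary vector. Its coordinates in the basis $W$ have both signs, so some linear form $\ell$ is positive on $W$ and vanishes at $z$. A generic such $\ell$ vanishes nowhere on $U$. For small $\varepsilon>0$, the function $f(x)=\ell(x)^2-\varepsilon\langle z,x\rangle$ satisfies (2.1) and (2.2) and has a local minimum at $0$, although $f(z)<f(0)$.

Two conditions at distance two are known to imply optimality over the whole domain.

**Proposition 2.2** (Favati and Tardella [7]; see [12, Theorems 2.1 and 2.3]) *Let $X$ be a discrete rectangle, and let $\bar f(\xi)$ be the value at $\xi$ of the convex envelope of $f$ on $\{z\in\mathbb Z^n:\|z-\xi\|<1\}$. Then $f$ is integrally convex, that is, $\bar f$ is convex, if and only if*
$$f(x)+f(y)\ge2\bar f\big((x+y)/2\big)\qquad\text{whenever }\|x-y\|=2.\tag{2.3}$$
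*In this case local minima with respect to $U$ are global.*

**Proposition 2.3** (Bandelt and Chepoi [3]; see [4, Lemma 5]) *Let $f$ be defined on a connected graph. Suppose that any two vertices $x,y$ at distance two have a common neighbour $z$ with $f(z)\le\max\{f(x),f(y)\}$, equality holding only if the three values coincide. Then local minima are global.*

Ui [14] gives further sufficient conditions for general neighbourhoods.

The property studied below is also familiar in economics. For $X=\{0,1\}^n$ and the moves $\pm e_i$, $e_i-e_j$, it is the single improvement property of Gul and Stacchetti [9], for which a local test is known [13]. For general moves it was introduced by Baldwin and Klemperer [1]. Lang and Yang [10] characterize a stronger version, for unimodular move sets and finite domains, by an exchange inequality on all pairs of points. We know of no earlier local characterization for general move sets, or for $U$ itself.

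### 2.2 A two-step condition

We first name the property to be characterized.

**Definition 2.2** The functions $f_p(x)=f(x)+\langle p,x\rangle$, $p\in\mathbb R^n$, are the *tilts* of $f$. The function $f$ is *exact* (for $V$) if every local minimum of every tilt is a global minimum of that tilt on $X$.

**Definition 2.3** A *two-step pair* is a pair $(x,y)$ with $x\in X$ and $y=x+u+v$, where $u\in V(x)$ and $v\in V(x+u)$. We consider two conditions.

(R2) For every two-step pair $(x,y)$ there are multipliers $\lambda_w\ge0$, $w\in V(x)$, such that
$$y-x=\sum_w\lambda_ww,\qquad f(y)-f(x)\ge\sum_w\lambda_w\Delta_wf(x).\tag{2.4}$$

(R3) If $x$ is a local minimum of a tilt $f_p$, then so is every neighbour of $x$ at which $f_p$ has the same value.

For $X=\mathbb Z^n$ and $V=W$ the multipliers are uniquely determined, and (R2) is precisely (R1) together with (2.1) for $v\in W$. For $V=U$, inequality (2.3) is the special case of (2.4) in which the multipliers add up to $2$ and only points adjacent to the midpoint are used.

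**Theorem 2.1** *Let $V$ be any move set. If $f$ satisfies (R2), or if $f$ is exact, then $f$ satisfies (R3). If $X$ is a discrete reticulum and $V$ contains $\pm e_1,\dots,\pm e_n$, then every exact function satisfies (R2).*

*Proof* Relations (2.4) pass from $f$ to every tilt, with the same multipliers. Hence, under either assumption, a local minimum $x$ of $f_p$ satisfies $f_p(y)\ge f_p(x)$ for every two-step pair $(x,y)$. This gives (R3).

For the last statement, fix a two-step pair and minimize $\sum_w\lambda_w\Delta_wf(x)$ subject to $\lambda\ge0$ and $\sum_w\lambda_ww=y-x$. The program is feasible, because the coordinate moves from $x$ towards $y$ belong to $V(x)$. If it is unbounded, (2.4) holds for some $\lambda$. Otherwise, by duality, its value is $\langle q,y-x\rangle$ for some $q$ with $\langle q,w\rangle\le\Delta_wf(x)$ for all $w\in V(x)$. Then $x$ is a local, hence global, minimum of $f_{-q}$. Thus $f(y)-f(x)\ge\langle q,y-x\rangle$, and an optimal $\lambda$ satisfies (2.4). □

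## 3 Local and global optimality

This section treats the converse implications. Moves lying in an open half-space are considered first, and reversible moves afterwards.

### 3.1 Definitions and preliminary results

**Definition 3.1** A move set is *reversible* if its intersection with each line through the origin is empty or has the form $\{\pm d,\pm2d,\dots,\pm kd\}$.

Every symmetric move set of primitive vectors is reversible, and in particular so is every symmetric subset of $U$. Another example is the set of nonzero integer points in a ball of any norm centred at the origin. A reversible move set makes $X$ an undirected graph.

**Definition 3.2** Let $V$ be reversible. The *plateau* of $x$ for a function $h:X\to\mathbb R$ is the connected component of $\{z\in X:h(z)=h(x)\}$ containing $x$. The function $h$ is *coercive* if all the sets $\{z\in X:h(z)\le r\}$, $r\in\mathbb R$, are finite. An *anchor* of $f$ is a function
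$$g=\alpha f+\langle c,\cdot\rangle,\qquad\alpha\in\{0,1\},\ c\in\mathbb R^n,$$
which is coercive and has exactly one local minimum on $X$.

Two facts about plateaus will be needed.

**Lemma 3.1** *Let $V$ be reversible and let $f$ satisfy (R3). Let $h$ be a positive multiple of a tilt, and $K$ the plateau of a local minimum of $h$. For all $z\in K$ and $v\in V(z)$, either $z+v\in K$ or $\Delta_vh(z)>0$.*

*Proof* Applying (R3) along paths in $K$ shows that $z$ is a local minimum, so $\Delta_vh(z)\ge0$. In case of equality, $z+v\in K$. □

**Lemma 3.2** *Let $V$ be reversible, let $K\subseteq X$ be connected and contained in a line, and let $g$ be an affine function that is injective on $K$. If $x\in K$ has no neighbour in $K$ with a larger value of $g$, then $x$ maximizes $g$ on $K$.*

*Proof* Assume $K\ne\{x\}$. Let $\pm d,\dots,\pm kd$ be the moves parallel to the line, with $g$ increasing along $d$. By connectedness, $K\subseteq x+\mathbb Zd$. If $x$ is not the maximizer, some path in $K$ has a step from $x+id$ to $x+jd$ with $i\le0<j$. Then $j\le j-i\le k$, so $x+jd$ is a neighbour of $x$ in $K$ with a larger value. This is a contradiction. □

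### 3.2 Optimality over cones

We begin by removing from Proposition 2.1 the restrictions on the number, the length and the independence of the directions.

**Theorem 3.1** *Let $V$ be a move set such that $\langle c,v\rangle>0$ for some $c$ and all $v\in V$. Suppose that, whenever $y=x+u+v$ with $u,v\in V$ and $[x,y]_V\subseteq X$, relations (2.4) hold with nonnegative multipliers that vanish unless $x+w\in[x,y]_V$. Then every local minimum $x$ of a tilt $f_p$ satisfies $f_p(x)\le f_p(y)$ for all $y\in x+\mathbb NV$ with $[x,y]_V\subseteq X$.*

*Proof* Fix $y$, and put $A(x)=\{w\in V:x+w\in[x,y]_V\}$. We prove the conclusion, for all $p$, assuming only that $\Delta_wf_p(x)\ge0$ for $w\in A(x)$. The proof is by induction on the size of the finite set $[x,y]_V$, the case $x=y$ being trivial.

For $x\ne y$, let $t\ge0$ be the minimum of $\Delta_wf_p(x)/\langle c,w\rangle$ over $A(x)$, attained at $u$. The tilt $h=f_{p-tc}$ satisfies $\Delta_wh(x)\ge0$ on $A(x)$ and $h(x+u)=h(x)$.

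If $v\in A(x+u)$, then $[x,x+u+v]_V\subseteq[x,y]_V$, and (2.4) gives $h(x+u+v)\ge h(x)=h(x+u)$. The induction hypothesis therefore applies to $h$ at $x+u$, and yields $h(y)\ge h(x)$. Hence
$$f_p(y)-f_p(x)=h(y)-h(x)+t\langle c,y-x\rangle\ge0.\qquad□$$

Proposition 2.1 follows by taking $V=W$ and $V=-W$. Taking for $V$ the unitary vectors of each orthant in turn gives another consequence. On any reticulum, $f$ is exact for $U$ if (R2) holds using only points $x+w\in ret(x,y)$.

### 3.3 Optimality over the whole domain

The previous induction shrinks the domain at each step. Exactness is not preserved by restriction to smaller rectangles (see Example 3.1), so a characterization needs a different argument. We deform a tilt towards an anchor and show that two local minima can never merge on the way.

The deformation is that of parametric linear programming [8]. Combining a local condition with one uniqueness check is a degree argument, used for instance by Mehlhorn et al. [11] to verify the convexity of polyhedral surfaces.

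**Theorem 3.2** *Let $X\subseteq\mathbb Z^n$, let $V$ be reversible, and let $f:X\to\mathbb R$ have an anchor and satisfy (R2), or only (R3). Then, for every $p$, all the local minima of $f_p$ lie in one plateau. In particular, if $f_p$ attains its minimum on $X$, all its local minima are global.*

*Proof* By Theorem 2.1, (R3) holds. Let $g=\alpha f+\langle c,\cdot\rangle$ be an anchor. Suppose that $f_p$ has local minima in two different plateaus $P_1$ and $P_2$.

*(Step 1: two strict local minima)* Fix a linear form $\ell$ that is injective on $\mathbb Z^n$. By coercivity, the minimizers of $g$ on $P_j$ form a finite nonempty set. Let $z_j$ be the one with the least value of $\ell$. By Lemma 3.1, for each $v\in V(z_j)$ the first nonzero entry of
$$\big(\Delta_vf_p(z_j),\ \Delta_vg(z_j),\ \ell(v)\big)$$
is positive. For small $s>0$, both $z_1$ and $z_2$ are therefore strict local minima of $f_p+sg+s^2\ell$, which is a positive multiple of a tilt. Hence the set $Q$ of vectors $q$ for which $z_1$ and $z_2$ are strict local minima of $f_q$ is nonempty. It is open because $V$ is finite.

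*(Step 2: a generic deformation)* We choose $q\in Q$ so that, for every $t$, each level set of
$$h_t=f_q+tg$$
is contained in a line. To see that this is possible, take three noncollinear points $z,z',z''\in X$. If $h_t$ has the same value at all three, then
$$\begin{pmatrix}\langle q,z'-z\rangle\\ \langle q,z''-z\rangle\end{pmatrix}
=-\begin{pmatrix}f(z')-f(z)\\ f(z'')-f(z)\end{pmatrix}-t\begin{pmatrix}g(z')-g(z)\\ g(z'')-g(z)\end{pmatrix}.$$
As $t$ varies, the right-hand side stays in a fixed line of $\mathbb R^2$. The left-hand side is a linear map of $q$ onto $\mathbb R^2$. So each triple excludes at most a hyperplane of vectors $q$, and countably many hyperplanes do not cover $Q$.

For $t\ge0$, the function $h_t=(1+\alpha t)f+\langle q+tc,\cdot\rangle$ is a positive multiple of a tilt. On each of its level sets $f$ agrees with an affine function, and hence so does $g$.

*(Step 3: an extremal pair)* Consider the pairs of distinct points that are both strict local minima of the same $h_t$, for some $t\ge0$. One such pair is $z_1,z_2$. Since $g$ is coercive, there is such a pair $x_1,x_2$ with the least value of $g(x_1)+g(x_2)$. Let $t_0\ge0$ be a corresponding parameter.

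At most one of the two points is a local minimum of $g$, so we can define
$$T=\min\left\{-\frac{\Delta_vf_q(x_j)}{\Delta_vg(x_j)}:\ j\in\{1,2\},\ v\in V(x_j),\ \Delta_vg(x_j)<0\right\}.$$
Then $T>t_0$, and both points are local minima of $h_T$. Let $K_j$ be the plateau of $x_j$ for $h_T$. By the choice of $T$, at least one $K_j$ has more than one point. Moreover, for $v\in V(x_j)$,
$$x_j+v\in K_j\quad\Longrightarrow\quad\Delta_vg(x_j)<0,\tag{3.1}$$
because in that case $\Delta_vh_{t_0}(x_j)>0=\Delta_vh_T(x_j)$.

*(Step 4: the two plateaus are disjoint)* By Step 2, $K_j$ lies in a line and $g$ is affine on $K_j$. If $K_j\ne\{x_j\}$, then (3.1) shows that $g$ is not constant on $K_j$. In every case $g$ is thus injective on $K_j$. By (3.1) and Lemma 3.2, $x_j$ is the unique maximizer of $g$ on $K_j$. Since $x_1\ne x_2$, the two plateaus are different, and therefore disjoint.

Let $y_j$ be the minimizer of $g$ on $K_j$, which exists by coercivity. By Lemma 3.1, each $v\in V(y_j)$ satisfies either $\Delta_vh_T(y_j)>0$, or $\Delta_vh_T(y_j)=0$ and $\Delta_vg(y_j)>0$. So $y_1$ and $y_2$ are distinct strict local minima of $h_{T+\varepsilon}$ for small $\varepsilon>0$. As one of the plateaus has more than one point,
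$$g(y_1)+g(y_2)<g(x_1)+g(x_2).$$
This contradicts the choice made in Step 3, and proves the first statement. The second follows because a global minimum is a local one. □

A reticulum bounded from below, such as a rectangle or $\mathbb Z^n_+$, always provides an anchor. On such domains the criterion is purely local.

**Corollary 3.1** *Let $V$ be a reversible move set containing $\pm e_1,\dots,\pm e_n$, for instance $V=U$.*

*(i) If $X$ is a discrete rectangle, then exactness, (R2) and (R3) are equivalent for every $f:X\to\mathbb R$.*

*(ii) If $X$ is a discrete reticulum bounded from below and $f$ satisfies (R3), then local minima are global for every tilt that attains its minimum.*

*Proof* A reticulum is closed under componentwise minima, so in both cases $X$ has a least element $a$. The function $\sigma(x)=x_1+\dots+x_n$ is coercive on $X$. If $x\ne a$, then $x-e_i\in ret(a,x)\subseteq X$ for some $i$, so $a$ is the only local minimum of $\sigma$. Thus $\sigma$ is an anchor, and Theorems 2.1 and 3.2 apply. □

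Exactness on a rectangle can thus be decided with at most $|X||V|^2$ linear programs, each with $n$ equations and at most $|V|$ variables. For fixed $V$ their number is linear in $|X|$, whereas the definition involves all pairs of points.

On other domains the anchor becomes part of the characterization.

**Corollary 3.2** *Let $X\subseteq\mathbb Z^n$ and let $V$ be reversible. Suppose that all tilts of $f$ are coercive, as happens if $X$ is finite or $f(x)/\|x\|\to+\infty$ as $\|x\|\to\infty$. Then $f$ is exact if and only if it satisfies (R3) and has an anchor.*

*Proof* Sufficiency follows from Theorem 3.2. If $f$ is exact, (R3) holds by Theorem 2.1. For $p$ outside countably many hyperplanes, $f_p$ is injective on $X$. It then has a single global minimum, hence a single local minimum, and is an anchor. □

The next two examples, both with $V=U$, are exact functions that Propositions 2.2 and 2.3 do not cover.

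**Example 3.1** On $X=\{0,1,2,3\}^2$, let $f=1$ at the four corners and the four central points, and $f=0$ elsewhere. By symmetry, three points have to be examined.

- The point $(1,1)$ is a local minimum of no tilt, since this would require $p_1,p_2\le-1$ and $p_1+p_2\ge0$.
- If $(0,0)$ is a local minimum, then $p_1,p_2\ge1$, and it is global.
- If $(1,0)$ is a local minimum, then $0\le p_1\le p_2$. So $f_p(y)\ge p_1=f_p(1,0)$ for all $y\neq(0,0)$, and the remaining point $(0,0)$ is a neighbour.

Hence $f$ is exact. The minimizers $(1,0)$ and $(3,2)$ have $(2,1)$ as their only common neighbour, and $f(2,1)=1$, so the conditions of both propositions fail. The restriction to the row $x_2=1$ has values $0,1,1,0$ and is not exact.

**Example 3.2** The unitary vectors $w_1=(1,1,0,1)$, $w_2=(1,0,1,0)$, $w_3=(0,1,1,0)$, $w_4=(0,0,1,0)$ form a basis of $\mathbb Z^4$. Define the convex quadratic function
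$$f\Big(\sum_i a_iw_i\Big)=\sum_{i=1}^3a_i(a_i-1)+a_4^2.$$
It is exact, since every tilt is separable convex in $a$. The minimizers $0$ and $(2,2,2,1)$ have value $0$, while their only common neighbours $(1,1,1,0)$ and $(1,1,1,1)$ have value $1$. Again both conditions fail.

### 3.4 The need for an anchor in $\mathbb Z^n$

On the whole lattice the anchor cannot be omitted. Nor can it be replaced by optimality within a larger radius independent of $n$.

**Example 3.3** Let $V=U$, let $m\ge64$ be a power of two, and let $n=2m$. Take a Hadamard matrix $H$ of order $m$, so that its entries are $\pm1$ and $H^TH=mI$. Let $A$ be the $m\times m$ matrix with rows $e_1+e_2$ and $e_i-e_{i+1}$, $1\le i<m$. The columns of
$$W=\begin{pmatrix}A&0\\H&I\end{pmatrix}$$
are linearly independent unitary vectors. The point $W(a,b)=(Aa,Ha+b)$ is integer exactly when $a\in\mathbb Z^m\cup(\mathbb Z+\frac12)^m$ and $b\in\mathbb Z^m$. On $\mathbb Z^n$ define
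$$f\big(W(a,b)\big)=\sum_ia_i^2+m\sum_jb_j^2 .$$
This positive definite quadratic form is discrete convex and satisfies (R1) with equality.

The increment of a tilt from a point $x$ along an integer vector $\delta=W(a,b)$ has the form
$$\sum_i(a_i^2+\beta_ia_i)+m\sum_j(b_j^2+\gamma_jb_j),$$
with $\beta,\gamma$ independent of $\delta$. At a local minimum, the columns of $W$ and their opposites give $|\beta_i|,|\gamma_j|\le1$. Whenever these bounds hold, the increment is at least
$$\sum_i(a_i^2-|a_i|)+m\sum_j(b_j^2-|b_j|).$$
The first sum is at least $-m/4$, and it is nonnegative for integer $a$. A negative increment therefore requires $a\in(\mathbb Z+\frac12)^m$ and $\|b\|\le1$. In that case, with $|\cdot|$ the Euclidean norm,
$$\|\delta\|\ge\|Ha\|-1\ge\frac{|Ha|}{\sqrt m}-1=|a|-1\ge\frac{\sqrt m}{2}-1\ge3.$$
So every local minimum of every tilt is optimal among the points at distance less than $\sqrt{n/8}-1$. In particular (R3) holds, and so does (R2) by the duality argument of Theorem 2.1.

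Now take the tilt $f-\sum_ia_i$. At the origin $\beta_i=-1$ and $\gamma_j=0$, so the origin is a local minimum, with value $0$. The integer point with $a=(\frac12,\dots,\frac12)$ and $b=0$ has value $-m/4$. Hence $f$ is not exact. That point lies in $cone\{W\}$, so the integer cone in Proposition 2.1 cannot be replaced by the real one.

## 4 Optimality in classes closed under addition

Cost functions are usually sums of simpler terms, so it is useful to know which families of exact functions are closed under addition. In this section $V$ is reversible and contains $\pm e_1,\dots,\pm e_n$.

### 4.1 A description of the additive classes

In (R2) the multipliers may depend on $f$. Closure under addition corresponds to choosing them once for the whole family.

**Definition 4.1** An *additive class* is a family of functions on $X$ that is closed under sums and positive multiples and contains the linear functions and $x\mapsto|x|^2$. A *multiplier system* $\Lambda$ assigns to each two-step pair $(x,y)$ numbers $\lambda_w\ge0$, $w\in V(x)$, with $\sum_w\lambda_ww=y-x$. We denote by $C(\Lambda)$ the set of functions satisfying (2.4) with these multipliers.

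**Theorem 4.1** *Let $X$ be a discrete rectangle, and let $V$ be as above. Each $C(\Lambda)$ is a polyhedral convex cone of exact functions. An additive class consists of exact functions if and only if it is contained in some $C(\Lambda)$.*

*Proof* The first statement and the sufficiency follow from Corollary 3.1. For the necessity, let $C$ be an additive class of exact functions, and fix a two-step pair $(x,y)$. By exactness, the convex cone
$$D=\Big\{\big((\Delta_wf(x))_{w\in V(x)},\ f(y)-f(x)\big):f\in C\Big\}$$
does not meet the open convex cone $B=\{(r,s):r_w>0\text{ for all }w,\ s<0\}$. So there is $(\lambda,\mu)\ne0$ such that $\mu s-\langle\lambda,r\rangle$ is nonnegative on $D$ and nonpositive on $B$. The second property gives $\lambda\ge0$ and $\mu\ge0$.

The function $z\mapsto|z|^2-2\langle x,z\rangle$ belongs to $C$, and its increments at $x$ are $|w|^2>0$. Hence $\mu=0$ would force $\lambda=0$, and we may take $\mu=1$. The inequality in (2.4) then holds for all $f\in C$. Applying it to the linear functions and their opposites gives $\sum_w\lambda_ww=y-x$. □

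**Corollary 4.1** *Under the same assumptions, every maximal additive class of exact functions equals some $C(\Lambda)$. Every maximal additive class of exact discrete convex functions is the intersection of some $C(\Lambda)$ with the cone defined by (2.1). All these classes are polyhedral.*

*Proof* By Theorem 4.1 the class is contained in a cone of the stated form. That cone is an additive class of the same kind, so maximality gives equality. □

Particular cones of this type have been studied before. The locally discrete midpoint convex functions of [12] arise for $V=U$ by giving weight $1$ to each of the upper and lower roundings of the midpoint. For gross substitutes valuations, cones closed under addition are described in [2].

### 4.2 Finding a global minimum

The procedure that closes [6] increases its single variable until the cost stops falling. The following rule reduces to it for $n=1$ and $V=U$. It is the parametric rule of [8], with the coordinate sum $\sigma$ as auxiliary objective, a choice used in [5] for linear programs over $0/1$ polytopes.

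**Algorithm Structure**

1) Let $x:=a$, the least element of $X$.

2) While some $v\in V(x)$ has $\sigma(v)>0$ and $\Delta_vf(x)<0$:

   2a) choose such a $v$ minimizing $\Delta_vf(x)/\sigma(v)$;

   2b) let $x:=x+v$.

3) Return $x$.

**Theorem 4.2** *Let $X$ be a discrete reticulum bounded from below, let $V$ be as above, and let $f$ satisfy (R3) and have a global minimum $x^*$. The algorithm returns a global minimum after at most $\sigma(x^*-a)$ moves.*

*Proof* We show that the current point $x$ is always a local minimum of $f+t\sigma$ for some $t\ge0$. This holds at $a$ for large $t$, since $\sigma(v)>0$ for all $v\in V(a)$.

Given such $x$ and $t$, let $t'$ be the largest among $0$ and the ratios $-\Delta_vf(x)/\sigma(v)$ with $v\in V(x)$ and $\sigma(v)>0$. Then $t'\le t$, and $\Delta_vf(x)+t'\sigma(v)\ge0$ for all $v\in V(x)$. For $\sigma(v)>0$ this is the definition of $t'$, and for $\sigma(v)\le0$ it follows from $t'\le t$.

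*(Case $t'=0$)* The algorithm stops at a local minimum of $f$, which is global by Corollary 3.1.

*(Case $t'>0$)* The chosen move $v$ leaves $f+t'\sigma$ unchanged, so by (R3) the point $x+v$ is a local minimum of this tilt. The tilt is coercive because $f$ is bounded from below, so $x+v$ is a global minimum of it by Corollary 3.1. Therefore
$$f(x+v)+t'\sigma(x+v)\le f(x^*)+t'\sigma(x^*)\le f(x+v)+t'\sigma(x^*),$$
and $\sigma(x+v)\le\sigma(x^*)$. Each move increases $\sigma$ by at least one, which gives the bound. □
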